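# Optimal Pricing with Leaked Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller holds a signal that either equals the buyer's value or is an independent draw from the prior, and he cannot tell which. Tang, Tao and Wang showed that a perfectly secret signal lets him earn a 0.822 fraction of the optimal revenue in both cases at once, against 1/2 for a public signal. We ask how secret the signal has to be. We let the buyer observe arbitrary information about the signal, subject only to a bound $\eta$ on her probability of guessing it exactly, and we determine the consistency–robustness frontier for every $\eta$.

The frontier is linear in $\eta$. At $\eta=1$ it is the public-signal line, and at $\eta=0$ it is a new explicit curve with symmetric point 0.814. Thus about 97% of the gain from secrecy survives every leak that stops short of the exact value. One explicit mechanism is optimal for all $\eta$ simultaneously. It posts a price that the buyer may decline, uses no fines or subsidies, and depends on the prior only through the monopoly price.

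## 1 Introduction

We study the sale of one item to one buyer when the seller has a machine-generated prediction of her value. The prediction may be right, or it may be a plausible number that has nothing to do with her. Tang, Tao and Wang [TTW26a] model the second case as an independent sample from the prior. They find the best tradeoff between the seller's revenues in the two cases, and it is much better when the prediction is hidden from the buyer.

Their analysis assumes perfect secrecy: a buyer facing a wrong prediction knows only its prior distribution. Their optimal mechanisms rely on this, because payments vary with the prediction and the buyer accepts them on average.

Perfect secrecy is a strong requirement. A buyer may query a similar model, learn which market segment she was assigned to, or see a rounded score. Each of these changes the average she computes. This leads to the question of this paper:

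> How much may the buyer learn about an unreliable signal before hiding it stops being useful?

### 1.1 Our Model

The buyer has value $v$, the seller has a signal $s$, and $F$ is a commonly known prior with monopoly revenue $\mathsf{OPT}(F)$. As in [TTW26a], there are two states, and only the buyer knows which one holds.

- In the *accurate* state, $s=v$. A mechanism is *$C$-consistent* if it earns at least $Cv$ in this state, for every $v$.
- In the *hallucinatory* state, $v$ and $s$ are independent draws from $F$. A mechanism is *$R$-robust* if it earns at least $R\cdot\mathsf{OPT}(F)$ in expectation in this state.

**Leaks.** Before acting, the buyer also observes a possibly randomized function $z$ of $s$, which we call the *leak*. A constant leak gives the private signal of [TTW26a], and $z=s$ gives a public signal.

**Guessing probability.** We measure a leak by the buyer's chance of naming a hallucinated signal exactly:
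$$\sup_g\ \mathbb P_{s\sim F}\,[\,g(z)=s\,].$$
A bound on this quantity is a weak form of secrecy. If $F$ is atomless, revealing any finite number of digits of $s$ has guessing probability zero. If $s$ has finite precision and $k$ uniformly random bits of it stay hidden, the guessing probability is at most $2^{-k}$.

### 1.2 Our Results

Without a leak, [TTW26a, Theorem 1.1] shows that the optimal robustness under $C$-consistency is
$$R^\star(C)=\inf_{\gamma>0}\Big[1+\gamma-C\gamma(1+\gamma)\ln(1+1/\gamma)\Big].$$

Leaks lead to a different curve. For $0<C<1$, let $\xi$ be the unique solution in $(1,\infty)$ of
$$(\xi^2-C)\ln\xi=(\xi-1)(2\xi-1-C),\tag{1}$$
and define
$$R^\circ(C)=1-\frac C2+\frac C2\cdot\frac{\xi(\xi-C)\ln\xi-(\xi-1)^2}{\xi^2-2C\xi+C}+\frac{\sqrt{C(1-C)}}2\arctan\frac{\sqrt{C(1-C)}}{\xi-C}.\tag{2}$$
Set $R^\circ(0)=1$ and $R^\circ(1)=1/2$.

**Theorem 1.1 (Optimal Tradeoff under Leakage).** *For $C,\eta\in[0,1]$, let*
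$$R(C,\eta)=(1-\eta)\,R^\circ(C)+\eta\,(1-C).$$

- *(Achievability) For every $C$ and every prior, there is a $C$-consistent mechanism that, for every $\eta$, is $R(C,\eta)$-robust under every leak with guessing probability at most $\eta$. The mechanism depends only on $C$ and the monopoly price. It is ex post individually rational and never pays the buyer.*
- *(Optimality) For every $R>R(C,\eta)$, there are a bounded prior and a deterministic leak with guessing probability at most $\eta$ under which no mechanism is both $C$-consistent and $R$-robust. This holds even if the seller knows the prior and the leak, may use arbitrary transfers, and needs only interim individual rationality.*

The table compares the frontiers, to three decimals.

| $C$ | 0.3 | 0.5 | 0.7 | 0.9 | 1 | point with $C=R$ |
|---|---|---|---|---|---|---|
| No leak, $R^\star$ [TTW26a] | 0.996 | 0.968 | 0.898 | 0.749 | 0.5 | 0.822 |
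| Worst leak with $\eta=0$, $R^\circ$ | 0.983 | 0.947 | 0.879 | 0.740 | 0.5 | 0.814 |
| Public signal, $\eta=1$ | 0.7 | 0.5 | 0.3 | 0.1 | 0 | 0.5 |

Leaks with $\eta=0$ do cost something: $R^\circ(C)<R^\star(C)$ for all $0<C<1$ (Lemma 4.6). However, nearly all of the benefit of secrecy comes from using the signal as a password that only an accurately predicted buyer knows. Hiding just two uniformly random decimal digits already gives a symmetric guarantee of about 0.81.

**Technical Overview.** Consistency limits the utility that a buyer with value $s$ may obtain when the signal is $s$. Without a leak, transfers let the seller average these limits over $s$, which is the reduction used in [TTW26a]. A fine leak forces him to respect them signal by signal. We solve the resulting game between the seller and the prior in three steps.

*Step 1: Separating low and high signals.* For signals below the monopoly price, we offer a discount to a buyer who guesses the signal. This is the only use of secrecy, and it produces the linear dependence on $\eta$. For higher signals, we post a random price between the monopoly price and the signal.

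*Step 2: Solving the game for high signals.* Revenue is a quadratic form in the prior. We construct the random price so that this form is bounded below by a positive semidefinite one, with equality for atomless priors. We then find a prior against which the kernel of the form integrates to a constant. By Cauchy–Schwarz, this prior is the worst among all distributions.

*Step 3: Bounding all mechanisms.* On the same prior, no mechanism does better in the limit where the buyer learns more and more digits of the signal.

**Exposed and Public Signals.** The worst leak in Theorem 1.1 exposes precisely the low signals. Exposure that is unrelated to the signal does less harm, and up to a threshold it causes no further loss in the worst case.

**Theorem 1.2.** *Suppose that the buyer sees $s$ with probability $\eta$, independently of $(v,s)$ and without the seller noticing, and otherwise sees an arbitrary leak with guessing probability zero. Then the optimal worst-case robustness under $C$-consistency is $\min\{R^\circ(C),\,1-\eta C\}$.*

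In particular, the pair $(C,R)=(1,1/2)$, which is optimal under perfect secrecy, remains achievable when a random half of the buyers see the signal outright.

The same curve also describes fully public signals. The line $R=1-C$ is approached only by priors whose monopoly price rarely sells.

**Theorem 1.3.** *Let the signal be public and let $q\in(0,1]$. Over priors whose monopoly price sells with probability at least $q$, the optimal worst-case robustness under $C$-consistency is $qR^\circ(C)+(1-q)(1-C)$.*

The same mechanism attains all three theorems.

### 1.3 Related Work

**Pricing with Unreliable Signals.** The closest work is [TTW26a]. We take from it the two-state model, the frontier $R^\star$, and the idea of discounting the price for a correct guess, which it uses to achieve $(C,R)=(1,1/2)$. Our hard prior begins with the linear revenue curve of their hard priors and has a different tail. Lobel, Moreira and Mouchtaki [LMM25] study hallucinated signals with a known error probability. The consistency and robustness criteria come from [LV21].

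**Concealment and Leakage.** The value of a hidden correlated signal goes back to Crémer and McLean [CM88], and Fu et al. [FLLT18] compare full concealment with disclosure. Haghtalab, Qiao and Yang [HQY24] study leaks that interpolate between private and public Bayesian persuasion. Häfner, Pycia and Zeng [HPZ25] study mechanisms in which participants' actions leak to each other. Our guessing probability is the posterior vulnerability of Smith [Smi09].

**Pricing from a Sample.** Posting a sample, or a randomly rescaled sample, is analyzed for regular priors in [DRY15, FILS15, ABB22]. Hidden samples are used in [FHL21, TTW26b]. Our Step 2 is a one-sample pricing problem with no regularity assumption, a known lower bound on values, and a constraint on the mean price. Certifying a minimizer of a positive semidefinite energy by its constant potential is a classical argument [Lan72].

## 2 Preliminary

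For a prior $F$ on $[0,\infty)$, write $r_F(t)=t\,\mathbb P_{v\sim F}[v\ge t]$. We assume that $\mathsf{OPT}(F)=\max_t r_F(t)$ is positive and attained at a monopoly price $p^*$. This holds for every bounded prior other than the point mass at zero. In the hallucinatory state, $v$ is independent of $(s,z)$.

A mechanism consists of a set of messages, an allocation probability $x(s,m)\in[0,1]$, and an expected payment $p(s,m)\in\mathbb R$. One message opts out and gives $x=p=0$. Interactive protocols are covered by treating the buyer's whole plan as her message. All maps are measurable, and all expectations are assumed to exist.

The buyer sends a message that maximizes her expected utility, given $v$, $z$ and the state. As in [TTW26a], the seller may select among her optimal messages.

In a $C$-consistent mechanism, an accurate buyer with value $s$ gets utility at most $(1-C)s$ from her best message. Hence
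$$s\,x(s,m)-p(s,m)\le(1-C)s\qquad\text{for all }s\text{ and }m.\tag{3}$$

## 3 Mechanisms with Secret Discounts

In this section we reduce achievability to a pricing problem that involves no leak. Rescale values so that $p^*=1$.

A *markdown rule* for consistency $C$ is a family $(G_s)_{s\ge1}$ of price distributions in which $G_s$ is supported on $[1,s]$ and has mean at least $Cs$. Under signal $s$, a buyer with value $v\ge 1$ pays in expectation
$$\pi(v,s)=\int_{[1,v]}t\,dG_s(t).$$
The rule has *guarantee* $R$ if $\mathbb E[\pi(v,s)]\ge R$ whenever $v$ and $s$ are i.i.d. on $[1,\infty)$.

Given a markdown rule, consider the following mechanism.

1. The buyer submits a guess of $s$.
2. If $s\ge1$, the seller ignores the guess and draws a price from $G_s$.
3. If $s<1$ and the guess is wrong, the price is $1$. If $s<1$ and the guess is right, the price is $s$ with probability $C$ and $1$ otherwise.
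4. The buyer sees the price and decides whether to buy.

The mechanism is ex post individually rational and has nonnegative payments.

**Proposition 3.1.** *Suppose that the markdown rule has guarantee $R$. Let $q=\mathbb P[v\ge p^*]$ and $e=\sup_g\mathbb P[g(z)=s\text{ and }s<p^*]$. Then the mechanism is $C$-consistent and $(qR+1-q-Ce)$-robust.*

*Proof.* Whatever the buyer believes about $s$, it is optimal for her to buy exactly when the price is at most $v$.

**Accurate-signal case.** A correct guess never raises the price, so guessing $v$ is optimal. If $v\ge1$, she accepts every price in the support of $G_v$ and pays at least $Cv$ on average. If $v<1$, she pays $v$ with probability $C$.

**Hallucinatory-signal case.** Condition on $v\ge1$, an event of probability $q=\mathsf{OPT}(F)$. With probability $q$ we also have $s\ge1$. In that case $v$ and $s$ are i.i.d. on $[1,\infty)$, and the expected payment is at least $R$.

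With probability $1-q$ we have $s<1$. The buyer then pays $1$, except that a correct guess lowers her expected payment by at most $C$. For each fixed $v$, her guess depends only on $z$. So the event that $s<1$ and the guess is correct has probability at most $e$. Adding the two contributions proves the claim. ∎

**Warm-up: Perfect Consistency.** For $C=1$, let $G_s$ be the point mass at $s$. Then $\mathbb E[\pi(v,s)]\ge\mathbb P[v\ge s]\ge1/2=R^\circ(1)$. This is a variant of the guess-for-discount mechanism of [TTW26a]. For $C=0$, always posting $1$ has guarantee $1=R^\circ(0)$.

**Remark (Unknown Reliability).** Suppose that $F$ is atomless and there is no leak. Then guessing her own value is optimal for the buyer even if she does not know the state. If the signal is accurate with probability $\alpha$, independently of $v\sim F$, the revenue is therefore at least $\alpha C\,\mathbb E[v]+(1-\alpha)R\cdot\mathsf{OPT}(F)$. Neither party needs to know $\alpha$.

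## 4 Optimal Tradeoff under Leakage (Theorem 1.1)

Section 4.1 constructs a markdown rule, Section 4.2 shows that it has guarantee $R^\circ(C)$, and Section 4.3 proves the matching upper bound. Until the final proofs, fix $C\in(0,1)$.

### 4.1 The Optimal Markdown Rule

We first check that $\xi$ is well defined. Equation (1) says that $J(\xi)=0$, where
$$J(y)=\ln y-\frac{(y-1)(2y-1-C)}{y^2-C},\qquad J'(y)=\frac{(y-1)(y-C)(y^2-2y+C)}{y\,(y^2-C)^2}.$$
The function $J$ starts at $J(1)=0$, decreases strictly until $1+\sqrt{1-C}$, and then increases strictly to infinity. So $\xi$ exists, is unique, and satisfies
$$\xi>1+\sqrt{1-C}.\tag{4}$$

Define
$$a=\frac\xi C,\qquad c=\frac{Ca-1}{a(a-1)}=\frac{C^2(\xi-1)}{\xi(\xi-C)},\qquad \Phi(t)=\int_{1/C}^t\frac{cy(y-1)-(Cy-1)}{y^2}\,dy.$$

**Lemma 4.1.** *We have $\Phi(1/C)=\Phi(a)=0$, and $\Phi>0$ on $(1/C,a)$.*

*Proof.* Integration gives $\Phi(a)=(\xi-1)(c/C+C/\xi)-(c+C)\ln\xi$. Moreover,
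$$\frac cC+\frac C\xi=\frac{C(2\xi-1-C)}{\xi(\xi-C)},\qquad c+C=\frac{C(\xi^2-C)}{\xi(\xi-C)}.$$
So $\Phi(a)=0$ by (1).

The numerator of $\Phi'$ is a quadratic that is positive at $1/C$ and vanishes at $a$. By Rolle's theorem its other root lies in $(1/C,a)$. Thus $\Phi$ first increases and then decreases on this interval. ∎

For $1/C<t<s<a$, define
$$\lambda(t)=\frac{c\,(t-1)}{t\,\Phi(t)},\qquad \rho(t,s)=\frac{Cs-1}{t-1}\,\lambda(t)\exp\Big(-\int_t^s\lambda(y)\,dy\Big).$$
Set $\rho(t,s)=0$ for all other pairs. Our rule $G_s$ is as follows.

- If $1\le s\le1/C$, post $1$.
- If $1/C<s<a$, post a price $t\in(1/C,s)$ with density $\rho(t,s)$, and post $1$ with the remaining probability.
- If $s\ge a$, post $s$ with probability $\frac{Cs-1}{s-1}$, and post $1$ otherwise.

Let $h(s)$ be the mass left for the price $1$, and let $\mu(s)=\max\{1,Cs\}$. The next lemma shows that this is a valid markdown rule. It also shows that raising the signal never adds weight to a price below the old signal, which is what will make the revenue kernel positive semidefinite.

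**Lemma 4.2.**

1. *$G_s$ has mean $\mu(s)$.*
2. *For each $t$, the function $\rho(t,\cdot)$ is non-increasing on $(t,\infty)$.*
3. *The function $h$ is non-increasing on $[1,\infty)$, and $h>1-C$.*

*Proof.* For part 1, only $s\in(1/C,a)$ needs an argument. The function $\Phi$ is Lipschitz and vanishes at $1/C>1$, so $\int_{1/C}^s\lambda=\infty$. Hence $\lambda(t)\exp(-\int_t^s\lambda)$ is a probability density on $(1/C,s)$, and
$$\int(t-1)\,\rho(t,s)\,dt=Cs-1.\tag{5}$$

For part 2, let
$$D(s)=\frac{c\,(s-1)(Cs-1)}{s}-C\,\Phi(s).$$
Then $D(1/C)=0$ and $D'(s)=(c+C)(Cs-1)/s^2$, so $D>0$ on $(1/C,a]$. For $1/C<t<s<a$ we have $\partial_s\ln\rho(t,s)=-\nu(s)$, where
$$\nu(s)=\lambda(s)-\frac C{Cs-1}=\frac{D(s)}{(Cs-1)\,\Phi(s)}>0.$$
Since $\rho(t,s)=0$ for $s\ge a$, part 2 follows.

For part 3, let $M=1-h$. On $(1/C,a)$ we have $M(s)=\int\rho(t,s)\,dt$. There $\rho$ is a product of a function of $t$ and a function of $s$, so differentiation gives
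$$M'(s)=\frac{(Cs-1)\lambda(s)}{s-1}-\nu(s)M(s)=\nu(s)\big(\bar M(s)-M(s)\big),\qquad \bar M(s)=\frac{c\,(Cs-1)^2}{s\,D(s)}.$$
The derivative of $(Cs-1)^2/s$ is $(Cs+1)(Cs-1)/s^2$. Therefore
$$\bar M(s)=\frac c{c+C}\cdot\frac{\int_{1/C}^s(Ct+1)\,D'(t)\,dt}{\int_{1/C}^sD'(t)\,dt}.$$
The last fraction is a running weighted average of an increasing function. So $\bar M$ is increasing and at least $2c/(c+C)$.

By (5), $M(s)\le(Cs-1)/(1/C-1)$, which tends to $0$ as $s\downarrow1/C$. Hence $\bar M-M$ is positive near $1/C$. It stays positive on $(1/C,a)$, because $(\bar M-M)'\ge-\nu(\bar M-M)$. So $M$ is increasing on this interval. Using $\Phi(a)=0$, it is bounded there by
$$\bar M(a)=\frac{Ca-1}{a-1}=M(a).$$
Finally, $M=0$ on $[1,1/C]$, and $M(s)=(Cs-1)/(s-1)$ is increasing and less than $C$ on $[a,\infty)$. ∎

### 4.2 Worst-case Robustness

**The Worst-Case Distribution.** Let
$$Q=\xi^2-2C\xi+C,\qquad \beta=\frac{C(\xi-1)}Q,\qquad N(t)=1-C+C(t-1)^2.$$
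Direct substitution gives
$$1+\beta=\frac{\xi(\xi-C)}Q,\quad (1+\beta)c=C\beta,\quad N(a)=\frac QC,\quad N(t)-(Ct-1)(t-1)=(1-C)t.\tag{6}$$
Let $F^\circ$ be the distribution on $[1,\infty)$ with survival function
$$S(t)=\begin{cases}(1+\beta)/t-\beta,&1\le t\le a,\\ (1-C)/N(t),&t\ge a.\end{cases}$$
Both expressions equal $C(1-C)/Q$ at $a$. So $F^\circ$ is an atomless distribution, and it has finite mean.

By (6), its revenue curve on $[1,\infty)$ is
$$r(t)=tS(t)=1-b(t)(t-1),\qquad b(t)=\begin{cases}\beta,&1\le t\le a,\\ (Ct-1)/N(t),&t\ge a,\end{cases}$$
and $b$ is continuous. The curve $r$ is affine on $[1,a]$, and for $s\ge a$ our rule uses only the prices $1$ and $s$. Hence its revenue from $v\sim F^\circ$ under signal $s$ is
$$\phi(s):=\int r\,dG_s=1-b(s)(Cs-1)^+.\tag{7}$$
The function $\phi$ is Lipschitz and tends to $1-C$ at infinity. Using (6) again,
$$-\phi'(t)=\begin{cases}0,&1<t<1/C,\\ C\beta,&1/C<t<a,\\ 2C(1-C)\,t\,(Ct-1)/N(t)^2,&t>a.\end{cases}\tag{8}$$

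A point of the prior affects revenue both as a value and as a signal. The rule was chosen so that, against $F^\circ$, the two effects have a constant sum.

**Lemma 4.3 (Constant Potential).** *For every $v\ge1$,*
$$\mathbb E_{s\sim F^\circ}\big[\pi(v,s)+\pi(s,v)\big]=2R^\circ(C).$$
*In particular, $\mathbb E_{s\sim F^\circ}[\phi(s)]=R^\circ(C)$.*

*Proof.* Let $\bar G$ be the distribution of the posted price when $s\sim F^\circ$. The left side equals
$$\int_{[1,v]}t\,d\bar G(t)+\phi(v).\tag{9}$$
Apart from an atom at $1$, the distribution $\bar G$ has a density $\bar g$. We show that $t\,\bar g(t)=-\phi'(t)$ on each of the three intervals in (8). On $(1,1/C)$ both sides vanish.

Let $t\in(1/C,a)$. The definitions give $\Phi'(s)-\lambda(s)\Phi(s)=-(Cs-1)/s^2$. Multiply by $\exp(-\int_t^s\lambda)$, integrate over $s\in(t,a)$, and use $\Phi(a)=0$. This yields
$$\int_t^a\frac{Cs-1}{s^2}\exp\Big(-\int_t^s\lambda\Big)ds=\Phi(t).$$
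The density of $F^\circ$ on $(1,a)$ is $(1+\beta)/s^2$, so
$$\bar g(t)=\int_t^a\rho(t,s)\,\frac{1+\beta}{s^2}\,ds=\frac{(1+\beta)\lambda(t)\Phi(t)}{t-1}=\frac{(1+\beta)c}t=\frac{C\beta}t.$$

For $t>a$, the price $t$ is posted only under the signal $t$, so
$$\bar g(t)=-S'(t)\,\frac{Ct-1}{t-1}=\frac{2C(1-C)(Ct-1)}{N(t)^2}.$$

These expressions match (8), so (9) does not depend on $v$. Letting $v\to\infty$ shows that it equals
$$\mathbb E[\mu(s)]+1-C=2-C+C\int_{1/C}^\infty S(t)\,dt.$$
The two parts of the integral are
$$C\int_{1/C}^aS=C(1+\beta)\ln\xi-\beta(\xi-1)=\frac{C\big[\xi(\xi-C)\ln\xi-(\xi-1)^2\big]}Q,$$
$$C\int_a^\infty S=\sqrt{C(1-C)}\,\arctan\frac{\sqrt{C(1-C)}}{\xi-C}.$$
Comparison with (2) proves the first claim. Averaging it over $v\sim F^\circ$ proves the second. ∎

**From One Distribution to All.** For $v,s\ge1$, define
$$K(v,s)=\min\{\mu(v),\mu(s)\}+\min\{h(v),h(s)\}+\int t\,\min\{\rho(t,v),\rho(t,s)\}\,dt.$$

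**Lemma 4.4.** *We have $\pi(v,s)+\pi(s,v)\ge K(v,s)$, with equality if $v\ne s$.*

*Proof.* Suppose that $v<s$. A buyer with value $s$ accepts every price drawn from $G_v$, so $\pi(s,v)=\mu(v)$. This is the first term of $K$.

A buyer with value $v$ rejects the price $s$, so $\pi(v,s)=h(s)+\int_{t<v}t\,\rho(t,s)\,dt$. By Lemma 4.2, $h(s)\le h(v)$, and $\rho(t,s)\le\rho(t,v)$ for $t<v$. Also $\rho(t,v)=0$ for $t\ge v$. So $\pi(v,s)$ is the sum of the other two terms.

If $v=s$, the left side is $2\mu(v)$, and the last two terms of $K$ sum to at most $\mu(v)$. ∎

**Lemma 4.5 (The Guarantee).** *The markdown rule has guarantee $R^\circ(C)$.*

*Proof.* For distributions $P,P'$ on $[1,\infty)$, write $\langle P,P'\rangle=\iint K\,dP\,dP'$. For any nonnegative function $f$,
$$\iint\min\{f(v),f(s)\}\,dP(v)\,dP'(s)=\int_0^\infty P[f>y]\;P'[f>y]\,dy.$$
Apply this to $\mu$, to $h$, and to each $\rho(t,\cdot)$. It expresses $\langle P,P'\rangle$ as an integral $\int\psi_P\,\psi_{P'}$ of nonnegative functions on a fixed measure space. The Cauchy–Schwarz inequality therefore gives
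$$\langle P,F^\circ\rangle^2\le\langle P,P\rangle\,\langle F^\circ,F^\circ\rangle.$$
Since $F^\circ$ is atomless, Lemmas 4.3 and 4.4 give $\langle P,F^\circ\rangle=\langle F^\circ,F^\circ\rangle=2R^\circ(C)>0$. Hence $\langle P,P\rangle\ge2R^\circ(C)$. By Lemma 4.4, for independent $v,s\sim P$,
$$\mathbb E[\pi(v,s)]\ge\tfrac12\langle P,P\rangle\ge R^\circ(C).\qquad∎$$

We can now place the new curve strictly between the two known ones.

**Lemma 4.6.** *We have $1-C<R^\circ(C)<R^\star(C)$.*

*Proof.* The first inequality follows from Lemma 4.3 and $\pi(v,s)\ge h(s)>1-C$.

For the second, consider the expression minimized in $R^\star(C)$. It tends to $1$ as $\gamma\to0$, is below $1$ for small $\gamma$, and tends to infinity as $\gamma\to\infty$. So it has a minimizer $\gamma$.

Take the hard prior of [TTW26a], whose revenue curve is $1-\gamma(t-1)$ on its support $[1,1+1/\gamma]$. Its mean is $(1+\gamma)\ln(1+1/\gamma)$. Our rule earns exactly $1-\gamma\,\mathbb E[(Cs-1)^+]$ on this prior. Since $Cs<1$ with positive probability, Lemma 4.5 gives
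$$R^\circ(C)\le1-\gamma\,\mathbb E[(Cs-1)^+]<1-\gamma\,\mathbb E[Cs-1]=R^\star(C).\qquad∎$$

### 4.3 Optimality among All Mechanisms

Conditional on the leak, a buyer in the hallucinatory state faces an ordinary menu. We use the standard representation of a menu as a random price [Mye81].

**Lemma 4.7.** *Fix a prior $F$, a $C$-consistent mechanism, and a realization $z$ under which $s\in[s_0,s_1]$ almost surely. There is a measure $G$ on $[0,\infty)$ of mass at most $1$ such that:*

1. *the revenue in the hallucinatory state, conditional on $z$, is at most $\int r_F\,dG$;*
2. *$\int(s_0-t)^+\,dG(t)\le(1-C)s_1$;*
3. *if $s_0=s_1>0$, then $G([0,s_0])\ge C$.*

*Proof.* Let $u(v)=\sup_m\mathbb E[v\,x(s,m)-p(s,m)\mid z]$. By (3) and $s_0\le s\le s_1$, we have $u(s_0)\le(1-C)s_1$. Thus $u$ is finite. It is also nonnegative and convex, with slopes in $[0,1]$. Define $G([0,v])$ to be its right derivative $u'_+(v)$. Then
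$$u(v)=u(0)+\int(v-t)^+\,dG(t),$$
which gives part 2.

An optimal message of type $v$ has allocation probability at most $u'_+(v)$. So its expected payment is at most $v\,u'_+(v)-u(v)\le\int_{[0,v]}t\,dG(t)$. Since $v$ is independent of $z$, averaging over $v\sim F$ gives part 1.

If $s_0=s_1>0$, then $u(s_0)$ is the utility of the accurate buyer with value $s_0$. Her chosen message satisfies $s_0x\ge p\ge Cs_0$. Hence $u'_+(s_0)\ge x\ge C$. ∎

**The Hard Instances.** For $0<\epsilon<q\le1$, let $F_{q,\epsilon}$ be the following bounded, atomless prior. With probability $1-q$, the value is uniform on $[\epsilon/2,\epsilon]$. With probability $q$, it is drawn from $F^\circ$ conditioned on $[1,1/\epsilon]$.

**Lemma 4.8.** *The prior $F_{q,\epsilon}$ has monopoly price $1$ and $\mathsf{OPT}=q$. For any $C$-consistent mechanism, the revenue in the hallucinatory state conditional on $z$, divided by $\mathsf{OPT}$, is at most:*

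1. *$1$, in all cases;*
2. *$1-C+\epsilon/q$, if $z$ reveals $s$ exactly and $s\le\epsilon$;*
3. *$\phi(s_0)+\beta\epsilon$, if $z$ confines $s$ to $[s_0,s_0+\epsilon]$ for some $s_0\ge1$.*

*Proof.* For $t>a$,
$$r'(t)=\frac{(1-C)(1-Ct^2)}{N(t)^2}<0,\qquad b'(t)=-\frac{C(Ct^2-2t+1)}{N(t)^2}<0.$$
The second inequality holds because $a>(1+\sqrt{1-C})/C$ by (4). So $r$ and $b$ are both non-increasing on $[1,\infty)$.

Write $F=F_{q,\epsilon}$. Truncation only lowers the survival function. Hence $r_F\le q\,r$ on $[1,\infty)$, while $r_F\le q$ on $[0,1]$ and $r_F(1)=q$. This proves the first statement. Part 1 now follows from part 1 of Lemma 4.7, and part 2 follows from parts 1 and 3 of that lemma.

If $s_0\le1/C$, then $\phi(s_0)=1$ and part 3 follows from part 1. Otherwise, we claim that
$$r_F(t)/q\le r(s_0)+b(s_0)(s_0-t)^+\qquad\text{for all }t\ge0.$$
For $t\ge s_0$ this holds because $r$ is non-increasing. For $t\le s_0$, the right side equals $1-b(s_0)(t-1)$. This is at least $1$ when $t\le1$. It is at least $r(t)$ when $1\le t\le s_0$, because $b(t)\ge b(s_0)$.

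Integrate the claim against the measure $G$ of Lemma 4.7. The ratio is then at most
$$r(s_0)+b(s_0)(1-C)(s_0+\epsilon)\le1-b(s_0)(Cs_0-1)+\beta\epsilon=\phi(s_0)+\beta\epsilon.\qquad∎$$

Call a leak *fine* if it reveals whether $s\ge1$ and, if so, at least the interval $[1+j\epsilon,1+(j+1)\epsilon)$, $j\in\{0,1,2,\dots\}$, that contains $s$. Recall that $\phi$ is bounded and Lipschitz, and has mean $R^\circ(C)$ under $F^\circ$. Part 3 of Lemma 4.8 therefore shows that, for $F_{q,\epsilon}$ and any fine leak,
$$\mathbb E[\text{revenue}\mid s\ge1]\le\big(R^\circ(C)+o(1)\big)\,\mathsf{OPT}\qquad\text{as }\epsilon\to0,\tag{10}$$
uniformly over $C$-consistent mechanisms.

**The Endpoints.** It suffices to prove the upper bounds below for $0<C<1$. For $C=0$, they say only that revenue is at most $\mathsf{OPT}$, which follows from Lemma 4.7, whose proof also covers $C=0$. For $C=1$, a $1$-consistent mechanism is $C'$-consistent for every $C'<1$. By Lemma 4.6, and because $R^\star$ is an infimum of affine functions,
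$$\limsup_{C'\uparrow1}R^\circ(C')\le R^\star(1)=1/2.$$
For achievability at both endpoints, we use the rules from the warm-up in Section 3.

*Proof of Theorem 1.1.* Use the mechanism of Section 3 with our markdown rule. In Proposition 3.1 we have $e\le\min\{\eta,1-q\}$. Since $1-C\le R^\circ(C)\le1$, the robustness is at least
$$qR^\circ(C)+(1-q-e)+e(1-C)\ \ge\ (1-e)R^\circ(C)+e(1-C)\ \ge\ R(C,\eta).$$

For optimality, take the prior $F_{q,\epsilon}$. Let the leak reveal $s$ itself when $s<1$, and only its interval when $s\ge1$. The guessing probability is exactly $1-q$. By (10) and part 2 of Lemma 4.8, every $C$-consistent mechanism has robustness at most
$$qR^\circ(C)+(1-q)(1-C)+o(1)\qquad\text{as }\epsilon\to0.\tag{11}$$
Choose $q=1-\eta$ if $\eta<1$, and let $q\to0$ if $\eta=1$. ∎

*Proof of Theorem 1.2.* Here $e=\eta(1-q)$. Proposition 3.1 gives robustness $qR^\circ(C)+(1-q)(1-\eta C)$, which is at least the stated minimum.

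For optimality, first take $F_{1,\epsilon}$ and let a buyer who does not see $s$ learn its interval. This leak is fine, so (10) gives the bound $R^\circ(C)+o(1)$. Next take $F_{q,\epsilon}$ and let such a buyer learn nothing. Parts 1 and 2 of Lemma 4.8 give the bound $1-\eta(1-q)C+\epsilon/q$. Let $\epsilon\to0$ and then $q\to0$. ∎

*Proof of Theorem 1.3.* If the monopoly price sells with probability $q'\ge q$, then $e=1-q'$. Proposition 3.1 gives robustness $q'R^\circ(C)+(1-q')(1-C)$, which is non-decreasing in $q'$. For optimality, the leak $z=s$ is fine and reveals low signals exactly, so (11) holds for $F_{q,\epsilon}$. ∎

## 5 Conclusion

We determined what an unreliable signal is worth when the buyer has partial knowledge of it. In the worst case over leaks, the answer is linear in her probability of guessing the signal. Hiding the approximate size of the signal adds a positive but small amount. The optimal mechanism needs secrecy only to protect its discounts, and every signal above the monopoly price could be announced along with the price.

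Two questions remain open.

- Our upper bound uses leaks with many possible values. For atomless priors and a known leak with at most $k$ values, the frontier lies between $R^\circ$ and $R^\star$. What is it for a fixed $k\ge2$?
- Our seller is committed to using his true signal. Since the buyer cannot check it, he may prefer to substitute another one. Which tradeoffs survive if the mechanism must also be incentive compatible for the seller?
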